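# On the weakest field that equilibrates a spherical spin-glass

Claude

*Autonomous unpublished manuscript*

**PACS:** 05.40, 75.10N, 75.40G.

**Abstract:** We determine how weak a Gaussian random field can be and still equilibrate the spherical Sherrington–Kirkpatrick model quickly. The temperature is fixed in $0<T<1$, and the relaxation time is the inverse spectral gap of the Langevin dynamics of $N$ spins. For bounded fields $h\gg N^{-1/6}$ this time is asymptotic to the finite temperature form of the characteristic time of Cugliandolo and Dean. That behaviour ends at a sharp, sample-dependent line $h_c$ of order $\sqrt{1-T}\,N^{-1/6}$. At fixed $h/h_c$ the relaxation time is of order $N^{2/3}$ above the line, of order $N^{7/9}$ on it, and $\exp(\Theta(N^{1/3}))$ below it. We obtain the whole crossover up to constant factors, with probability arbitrarily close to one. The line is explained by the energy landscape on a sphere of reduced radius.

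## 1 Introduction

The spherical Sherrington–Kirkpatrick (SK) model [1] ages in zero field [2]. Cugliandolo and Dean [3], referred to below as CD, found that a field interrupts this aging. Working at $T=0$ with $N\to\infty$ taken first, they obtained equilibrium after a time $\tau(h)$ which is finite for every $h>0$. They attributed this to the survival of only two stationary points of the energy. They also concluded that the de Almeida–Thouless (AT) line is replaced by a crossover, which recedes to zero field as the observation time grows.

Much has since been learnt about the statics in weak fields. Fyodorov and Le Doussal [4] showed that the last additional stationary points disappear at $h\sim N^{-1/6}$, and computed the mean number of minima there. The ground state energy, free energy and overlaps on this scale are treated in [5].

Less is known about the dynamics. The limiting equations in a field were derived by Zamfir [6], and spectral gaps of spherical $p$-spin models were bounded in [7]. In zero field, Fyodorov, Perret and Schehr [8] analysed the finite size relaxation at $T=0$ and discussed activation between the two ground states heuristically. The closest rigorous results that we know are the following two. Huang and Sellke [9] prove $O(\log N)$ mixing for strongly trivial landscapes, which here requires a fixed field and a temperature that is low enough depending on that field. Gheissari, Grant and Yu [10] find the exponential rate of the mixing time when there is a large rank-one spike and no field.

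In this paper we ask how far the conclusion of CD can be pushed. We show that their time scale is the exact asymptotic relaxation time, at every $0<T<1$, for all bounded $h\gg N^{-1/6}$. We then prove lower bounds which show that this is the end of its range, together with matching upper bounds. The crossover does not recede to zero field in a finite sample, but stops at a sharp line. This line is not the one on which the energy acquires its second minimum.

Several of the tools are borrowed. A drift into a convex spherical cap is used in [10], and we implement it by an integration by parts of Lyapunov type [11]. Proving functional inequalities with a Hubbard–Stratonovich variable follows [12]. The description of the second minimum is due to Martínez [13]. The difficulty here is that the relevant curvatures are as small as $N^{-2/3}$, while $N$ thermal modes must be controlled with only a bounded loss.

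## 2 Dynamics

### 2.1 The model and the results

The Hamiltonian is
$$H(s)=-\tfrac12\,s\cdot Js-b\cdot s,\qquad |s|^2=N,\qquad b=hg .$$
The symmetric matrix $J$ has independent centred Gaussian entries of variance $(1+\delta_{ij})/N$, and $g$ is an independent standard Gaussian vector. We work in an eigenbasis of $J$, with eigenvalues $\mu_1>\mu_2>\cdots$, oriented so that all $g_j>0$. Fix $0<T<1$ and put $\beta=1/T$, $q=1-T$.

The Langevin dynamics on the sphere has generator $T\nabla^2-\nabla H\cdot\nabla$. It is reversible for the Gibbs measure $P\propto e^{-\beta H}$, whose averages are written $\langle\cdot\rangle$. For a probability measure $\nu$, let $\mathcal C(\nu)$ be the best constant in $\mathrm{Var}_\nu f\le\mathcal C(\nu)\int|\nabla f|^2d\nu$. The inverse spectral gap is
$$t_{\rm rel}=\beta\,\mathcal C(P).$$

Let $\rho$ be the semicircle density on $[-2,2]$. Define $\lambda>2$ and $\tau$ by
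$$T\int\frac{\rho(\mu)\,d\mu}{\lambda-\mu}+h^2\int\frac{\rho(\mu)\,d\mu}{(\lambda-\mu)^2}=1,\qquad \tau=\frac1{\lambda-2}.\tag{1}$$
At $T=0$ this is the time of CD. Writing $\lambda=x+1/x$ with $0<x<1$ turns (1) into $h^2=(1-Tx)(1-x^2)/x^2$. Hence $\tau\sim4q^2h^{-4}$ as $h\to0$. (CD quote $h^{-2}$, but their own formula gives $4h^{-4}$.)

**Theorem 1.** *If $h=h_N$ is deterministic and bounded, and $N^{1/6}h\to\infty$, then $t_{\rm rel}/\tau\to1$ in probability.*

For weaker fields, set
$$R(z)=\sum_j\frac{b_j^2}{(z-\mu_j)^2},\qquad \varepsilon=1-\frac1{qN}\min_{\mu_2<z<\mu_1}R(z),\qquad \Delta=\frac12\int_{\mu_2}^{\mu_1}\big(qN-R(z)\big)_+\,dz .$$
Let $h_c$ be the field at which $\varepsilon=0$. Then $\varepsilon=1-h^2/h_c^2$, and in each sample $h_c$ is proportional to $\sqrt{1-T}$.

**Theorem 2.** *Fix $0<\eta<1$. For large $N$, the following hold with probability at least $1-\eta$, up to factors depending only on $T$ and $\eta$. One has $h_c\asymp N^{-1/6}$. Simultaneously for all $\eta h_c\le h\le h_c/\eta$, one has $\Delta\asymp N^{1/3}\varepsilon_+^{3/2}$ and*
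$$t_{\rm rel}\asymp\begin{cases}N^{2/3}+N^{1/3}\varepsilon^{-2},&\varepsilon\le-N^{-2/9},\\[2pt] N^{7/9},&|\varepsilon|\le N^{-2/9},\\[2pt] N^{2/3}\varepsilon^{-1/2}\,e^{\Delta/T},&\varepsilon\ge N^{-2/9}.\end{cases}\tag{2}$$
*Moreover, $N^{-1/3}\sup_{0\le h\le h_c}|T\log t_{\rm rel}-\Delta|\to0$ in probability.*

Since $\Delta$ decreases with $h$, the lower bound $\exp(cN^{1/3})$ extends to all $0\le h\le(1-\eta)h_c$.

**Corollary 3.** *Let $h$ be deterministic with $N^{1/3}h^2/(1-T)\to\kappa\in(0,\infty)$. For every $p>2/3$,*
$$\mathbb P(t_{\rm rel}>N^p)\longrightarrow 2e^{-\kappa^3/24}\,\mathbb E\,e^{\kappa\zeta/2}-1,$$
*where $\zeta$ has the GOE Tracy–Widom law.*

Below, $N$ is large. Constants in $\lesssim$ and $\asymp$ may depend on $T$ and on the constants in the hypotheses in force. For signed quantities, $\asymp$ includes equality of signs.

### 2.2 Three deterministic estimates

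For a tangent vector field $X$, put $\mathrm{div}_PX=\mathrm{div}X-\beta X\cdot\nabla H$. Applying the divergence theorem to $f^2X$ on a domain $\mathcal D$ and completing the square gives
$$\int_{\mathcal D}(\mathrm{div}_PX-|X|^2)f^2\le\int_{\mathcal D}|\nabla f|^2+\int_{\partial\mathcal D}f^2\,X\cdot\mathbf n .\tag{3}$$
Unless another measure is shown, integrals on the sphere, including boundary integrals, carry the Gibbs density. Our fields are bounded, and smooth off a set of codimension at least two, which contributes no flux.

Take a rate $N^{-2/3}\le\gamma\lesssim1$, a unit vector $e$, a number $\bar\mu\in\{\mu_1,\mu_2\}$ and a constant $0<\theta\le1/8$. Write $u=e\cdot s$, $B=e\cdot b$ and $G=(z-J)^{-1}$. Assume $\|J\|\le3$ and the following three conditions.

**(a)** $B\asymp\gamma\sqrt N$, $\ \mu_1-\bar\mu\lesssim\gamma$, and $\sqrt N\,|(\bar\mu-J)e|\le\theta B$.

**(b)** $T\,\mathrm{tr}\,G+\sqrt N|Gb|\le(1-q/2)N$ at $z=\mu_1+D\gamma$, for some constant $D>0$.

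**(c)** On $\{u\le0\}$ there is a field with $|X|\lesssim B$ and $\mathrm{div}_PX-|X|^2\gtrsim\Gamma$, where $\gamma\lesssim\Gamma\lesssim\gamma^2N$.

**Lemma 4.** *For each sufficiently small constant $a>0$, the cap $A=\{u\ge a\sqrt N\}$ satisfies*
$$\int_{A^c}f^2\lesssim\Gamma^{-1}\Big(\langle|\nabla f|^2\rangle+N^{-1}\int_Af^2\Big).\tag{4}$$
*Consequently $P(A)\to1$ and $\mathcal C(P)\lesssim\mathcal C(P_A)+1/\Gamma$, where $P_A=P(\cdot\,|A)$.*

*Proof.* Put $Q=s\cdot Gs$ and
$$X=e-u\,Gs/Q .$$
This field is tangent to every sphere centred at the origin, so its spherical and Euclidean divergences agree. Differentiating,
$$\mathrm{div}_PX=\beta\big(B-e\cdot(z-J)s\big)+\frac{\beta u}{Q}\big(N-s\cdot Gb-T\,\mathrm{tr}\,G\big)+\frac{2u|Gs|^2}{Q^2}-\frac{e\cdot Gs}{Q}.$$
The square of the last term is at most $\|G\|/Q\le(1+6/(D\gamma))/N$. Increasing $D$ preserves (b), and $\gamma^3N^2\ge1$. We may therefore assume that this term is at most $\beta B/4$ in absolute value.

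On the band $0\le u\le2a\sqrt N$, condition (a) gives $e\cdot(z-J)s\le B/4$ for small $a$. Thus, on the band,
$$\mathrm{div}_PX\ge\frac{\beta B}2+\frac{\beta qNu}{2Q},\qquad |X|^2\le2+\frac{2u^2\|G\|}{Q}.$$
Since $Bu\|G\|\lesssim N$, the field $cBX$ with a small constant $c$ makes the bracket in (3) $\gtrsim B^2$. On the equator $X=e$ is the inward normal. So, for $f$ vanishing on $\{u\ge2a\sqrt N\}$,
$$B^2\int_{u\ge0}f^2+B\int_{u=0}f^2\lesssim\int_{u\ge0}|\nabla f|^2 .$$
This controls the boundary term that arises when (3) is applied to the field in (c). Hence $\Gamma\langle f^2\rangle\lesssim\langle|\nabla f|^2\rangle$ for such $f$.

For general $f$, multiply by a cut-off falling linearly from 1 to 0 on $a\sqrt N\le u\le2a\sqrt N$. This gives (4). The two consequences follow by taking $f=1$, and by taking $f$ of mean zero on $A$. ∎

**Lemma 5.** *Assume (a) and $J\le\bar\mu$. For fixed $0<a<1$,*
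$$\mathrm{Var}_{P_A}f\le\int\frac{Tu}{(1-2\theta)B}|\nabla f|^2dP_A,\qquad \mathrm{Ent}_{P_A}(f^2)\lesssim\gamma^{-1}\int|\nabla f|^2dP_A .\tag{5}$$

*Proof.* Project $A$ onto a ball in $e^\perp$. The density becomes proportional to $e^{-V}$, with $V=\beta H+\log u$. Along a straight line in the ball, $\ddot s=\ddot u\,e$ and $\ddot u=-|\dot s|^2/u$. Therefore
$$\ddot V=\beta\,\dot s\cdot(\bar\mu-J)\dot s+\beta\,\frac{B-e\cdot(\bar\mu-J)s}{u}\,|\dot s|^2-\frac{|\dot s|^2+\dot u^2}{u^2}\ \ge\ \frac{\beta(1-2\theta)B}{u}\,|\dot s|^2,$$
because $Bu\gtrsim\gamma N\to\infty$.

The Brascamp–Lieb inequality [14] bounds the variance on a convex domain by the average of $(\mathrm{Hess}\,V)^{-1}(df,df)$. This gives the first claim. Also $\mathrm{Hess}\,V\gtrsim\gamma$, and the flat and spherical metrics are comparable on $A$. The Bakry–Émery criterion [14] gives the second claim. ∎

For any $z>\mu_1$, the measure $P$ is the Gaussian law of mean $Gb$ and covariance $TG$, conditioned on $|s|^2=N$. Let $p$ be the density of $|s|^2$ under this Gaussian, and $p_{-I}$ the same density with a set $I$ of modes deleted. The Gibbs law of $s_I$ then has density
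$$p_{-I}(N-|s_I|^2)/p(N)\tag{6}$$
with respect to its Gaussian law.

**Lemma 6.** *Consider a sequence of sums $\sum_js_j^2$ of independent $s_j\sim\mathcal N(m_j,\sigma_j^2)$, with variance $v=\sum_j(2\sigma_j^4+4\sigma_j^2m_j^2)$. Suppose that the three largest $\sigma_j$ are comparable to their maximum $\sigma$, and that $v/\sigma^4\to\infty$. Then the density of the standardised sum converges uniformly to the standard normal density.*

*Proof.* The $k$th cumulant is $O_k(\sigma^{2k-4}v)$, which gives convergence in law. The characteristic function has modulus
$$\prod_j(1+4\sigma_j^4t^2)^{-1/4}\exp\Big(-\frac{2m_j^2\sigma_j^2t^2}{1+4\sigma_j^4t^2}\Big).$$
This is at most $e^{-vt^2/4}$ for $|t|\le t_0=1/(2\sigma^2)$. Each factor decreases in $|t|$, so beyond $t_0$ the product is $\lesssim(t_0/|t|)^{3/2}e^{-vt_0^2/4}$. Since $vt_0^2\to\infty$, Fourier inversion finishes the proof. ∎

### 2.3 Fields much larger than $N^{-1/6}$

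We use two facts about $J$.

**(i)** $\|J\|\to2$ in probability, and the variables $N^{2/3}(\mu_j-2)$, $j\le4$, converge jointly in law to almost surely distinct limits [15].

**(ii)** There are $\eta_0,C>0$ such that, for $0<\mathrm{Im}\,z\le\eta_0$ and $|\mathrm{Re}\,z|\le2+\mathrm{Im}\,z$,
$$\mathbb E\,\Big|\mathrm{tr}(z-J)^{-1}-N\int\frac{\rho(\mu)\,d\mu}{z-\mu}\Big|\le\frac C{\mathrm{Im}\,z}.$$
This is Theorem 1.1 and Remark 1.3 of [16].

We now prove Theorem 1. Put $\gamma=1/\tau\asymp h^4$, so that $N\gamma^{3/2}\to\infty$. Limits in this subsection are in probability. Passing to subsequences, we may assume that $h$ converges.

*Spectral sums.* For fixed $w>0$ and $k\ge1$, the trace $\mathrm{tr}(2+w\gamma-J)^{-k}$ and the number of eigenvalues above $2-w\gamma$ are asymptotic to their semicircle values. If $\lim h>0$, this is Wigner's theorem together with (i). If $h\to0$, consider the Herglotz functions
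$$w\mapsto\gamma^{-1/2}\big(1-N^{-1}\mathrm{tr}(2+w\gamma-J)^{-1}\big).$$
By (ii) they converge to $\sqrt w$ on the sector $|\mathrm{Re}\,w|<\mathrm{Im}\,w$, and by (i) their poles lie to the left of $o(1)$. The continuity theorem for Herglotz functions gives vague convergence of their measures, and convergence of all derivatives on $w>0$. This proves the assertion.

For $k\ge2$ these traces are of order $N\gamma^{3/2-k}$. Inserting the weights $g_j^2$ changes them by a factor $1+o(1)$, since the relative variance is $O(1/(N\gamma^{3/2}))$. At $z=\mu_1+D\gamma$ we get $\mathrm{tr}\,G\le(1+o(1))N$ and $|Gb|^2\lesssim D^{-1/2}N$. So (b) holds for large $D$.

*The cap.* Fix $\theta$. For a small constant $\alpha$, let
$$I=\{j:\mu_j\ge2-\alpha\gamma\},\qquad K=|I|,\qquad e=b_I/|b_I|,\qquad\bar\mu=\mu_1 .$$
With constants independent of $\alpha$,
$$K\asymp N(\alpha\gamma)^{3/2},\qquad B^2\sim h^2K\asymp\alpha^{3/2}\gamma^2N,\qquad \omega:=\max_{j\in I}(\mu_1-\mu_j)\le2\alpha\gamma .$$
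Choose $\alpha$ so small that $\omega\sqrt N\le\theta B$ and $K\omega\le\beta B^2/16$. Then (a) holds.

For (c), freeze the modes outside $I$. Let $\nabla_I$ be the gradient on the remaining sphere $|s_I|=r\le\sqrt N$. On that sphere
$$|\nabla_IH|\ge B\sqrt{1-u^2/r^2}-\omega r,\qquad-\nabla_I^2H\ge-(K-1)Bu/r^2-K\omega .$$
Take $X=-\frac\beta2\nabla_IH$. Then $|X|\lesssim B$ and
$$\mathrm{div}_PX-|X|^2=-\tfrac\beta2\nabla_I^2H+\tfrac{\beta^2}4|\nabla_IH|^2 .$$
For $u\le-r/2$ this is at least $\beta KB/(16\sqrt N)$. For $-r/2\le u\le0$ it is at least $\beta^2B^2/16-\beta K\omega/2\ge\beta^2B^2/32$. So (c) holds with $\Gamma=K\gamma$.

*Lower bound.* Choose the Gaussian representation in which $T\,\mathrm{tr}\,G+|Gb|^2=N$, so that $|s|^2$ has mean $N$. The left side of (1), evaluated at $2+w\gamma$, has $w$-derivative $\lesssim-1$ near $w=1$. The spectral sums therefore give $z-\mu_1\sim\gamma$.

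The variance of $|s|^2$ is $v\asymp N/\gamma$, and the modes in $I$ contribute a fraction $O(\alpha^{3/2})$ of it. For small $\alpha$, Lemma 6 thus applies to the full sum, and to the sum with mode 1 or all of $I$ deleted.

The Gaussian fluctuations of $s_1^2$ are of order at most $\gamma^{-5/4}=o(\sqrt v)$. By (6), the Gibbs law of $s_1$ approaches its Gaussian law in total variation. Hence $\mathrm{Var}_Ps_1\ge(1-o(1))T/\gamma$. Since $|\nabla s_1|\le1$, we obtain $t_{\rm rel}\ge(1-o(1))\tau$.

*Upper bound.* Under the Gaussian, $u$ has mean at most $(1+o(1))B/\gamma$ and variance $O(1/\gamma)=o(N)$. The density (6) for $I$ is bounded. So the event $E=\{u>(1+\theta)B/\gamma\}$ has $P(E)\to0$.

Let $f$ be an eigenfunction at the gap, with $\langle f\rangle=0$ and $\langle f^2\rangle=1$. Then $T\langle|\nabla f|^2\rangle=1/t_{\rm rel}\lesssim\gamma$. By (4), $\int_{A^c}f^2\lesssim1/K\to0$. The entropy inequality and (5) give
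$$\log\frac1{P_A(E)}\int_Ef^2dP_A\le\mathrm{Ent}_{P_A}(f^2)+\log2\int f^2dP_A\lesssim1,$$
so $\int_Ef^2\to0$ as well.

Let $\chi(u)$ fall linearly from 1 to 0 between $(1+\theta)B/\gamma$ and $(1+2\theta)B/\gamma$. Then $\mathrm{Var}_{P_A}(\chi f)\to1$ and $|\nabla\chi|^2\lesssim1/N=o(\gamma)$. The first inequality of (5), applied to $\chi f$, yields
$$1\le\frac{1+2\theta}{1-2\theta}\cdot\frac{\tau}{t_{\rm rel}}+o(1).$$
Letting $\theta\to0$ proves Theorem 1. ∎

### 2.4 Fields of order $N^{-1/6}$

From now on $\gamma=N^{-2/3}$ and $\delta=\mu_1-\mu_2$. We shall prove (2) for every deterministic pair $(J,b)$ which satisfies, for some constant $L$,
$$\begin{gathered}\|J\|\le3,\qquad|\mu_j-2|\le L\gamma\ \ (j\le4),\qquad\delta\ge\gamma/L,\qquad L^{-1}\le\frac{b_j}{\gamma\sqrt N}\le L\ \ (j\le3),\\ \Big|\sum_j\frac1{2+\mathrm i\gamma-\mu_j}-N\Big|\le\frac L\gamma,\qquad\sum_j\frac{b_j^2}{|2+\mathrm iD\gamma-\mu_j|^2}\le\frac{LN}{D^{1/4}}\quad(1\le D\le\sqrt N).\end{gathered}\tag{7}$$

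To see that this suffices, take imaginary parts in (ii). This gives
$$\mathbb E\sum_jg_j^2\,|2+\mathrm iD\gamma-\mu_j|^{-2}\lesssim D^{-1/2}\gamma^{-2}.$$
Apply Markov's inequality at dyadic $D$, and use (i) and (ii) for the other conditions. For large $L$, it follows that (7) holds at $h=N^{-1/6}$ with probability at least $1-\eta$. At that field $\min_{(\mu_2,\mu_1)} R\asymp N$: the term $j=1$ gives the lower bound, and the midpoint gives the upper bound. Hence $h_c\asymp N^{-1/6}$, and (7) holds throughout $[\eta h_c,h_c/\eta]$ with a larger $L$.

Put $S(z)=\sum_{j\ge2}b_j^2/(z-\mu_j)^2$. If $z-\mu_2\asymp\gamma$, then $z-\mu_j\asymp|2+\mathrm i\gamma-\mu_j|$ for $j\ge2$. For such $z$, (7) implies
$$\begin{gathered}\sum_{j\ge2}(z-\mu_j)^{-2}\lesssim\gamma^{-2},\qquad\sum_{j\ge2}(z-\mu_j)^{-1}=N+O(1/\gamma),\\ S\asymp N,\qquad-S'\asymp N/\gamma,\qquad S''\asymp N/\gamma^2 .\end{gathered}\tag{8}$$
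Similarly $S(\mu_2+D\gamma)\lesssim D^{-1/4}N$, and (b) follows.

*The cap.* We centre the cap on the *second* eigenvector, so that $u=s_2$, $B=b_2$ and $\bar\mu=\mu_2$. Condition (a) is clear.

For (c), freeze $s_3,\dots,s_N$ and write $(s_1,s_2)=r(\cos\phi,-\sin\phi)$ with $0<\phi<\pi$. Then
$$\partial_\phi H=r\sin\phi\,\big(\delta r\cos\phi+b_1+b_2\cot\phi\big).$$
Every term in the bracket is non-increasing, and the bracket has one zero $\phi_0$. Keeping only the variation of the cotangent, and using concavity of the sine,
$$-(\phi-\phi_0)\,\partial_\phi H\ge rb_2\,|\phi-\phi_0|\,\frac{|\sin(\phi-\phi_0)|}{\sin\phi_0}\ge\frac{rb_2}\pi(\phi-\phi_0)^2 .$$
Take $X=\Gamma(\phi-\phi_0)\partial_\phi$ with $\Gamma=\beta b_2/(\pi\sqrt N)\asymp\gamma$. Then $\mathrm{div}_PX-|X|^2\ge\Gamma$ and $|X|\le\beta b_2$. So Lemma 4 applies.

In particular $\langle s_2\rangle\gtrsim\sqrt N$. Integration by parts around the full circles gives
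$$\langle s_2\rangle=\beta\,\mathrm{Cov}(s_1,\partial_\phi H),\qquad\beta\langle(\partial_\phi H)^2\rangle=\langle\partial_\phi^2H\rangle\lesssim\gamma N .$$
By Cauchy–Schwarz, $\mathcal C(P)\ge\mathrm{Var}_Ps_1\gtrsim1/\gamma$.

*Reduction to one variable.* Let $Y$ be $s_1$ plus an independent centred Gaussian of variance $T/\delta$. Write $\nu$ and $\nu_A$ for its laws under $P$ and $P_A$.

Given $Y=y$, the spins have the Gibbs measure $P_y$ of a modified pair $(\tilde J,\tilde b)$, in which $\mu_1$ is replaced by $\mu_2$ and $b_1$ by $b_1+\delta y$. Since $\tilde J\le\mu_2$, Lemma 5 gives $\mathcal C(P_{y,A})\lesssim1/\gamma$ for all $y$. Consequently
$$\big|\partial_y\langle f\rangle_{y,A}\big|^2=\beta^2\delta^2\,\mathrm{Cov}_{y,A}(f,s_1)^2\lesssim\langle|\nabla f|^2\rangle_{y,A}.$$
Decomposing the variance according to $Y$ gives $\mathcal C(P_A)\lesssim1/\gamma+\mathcal C(\nu_A)$. Conversely, Poincaré constants are subadditive under convolution, so $\mathcal C(\nu)\le\mathcal C(P)+T/\delta$. Altogether,
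$$\gamma^{-1}+\mathcal C(\nu)\ \lesssim\ t_{\rm rel}\ \lesssim\ \gamma^{-1}+\mathcal C(\nu_A).\tag{9}$$

## 3 Finite Temperature Statics

### 3.1 The free energy of $Y$

Put $\ell=2+b_1/(\delta\sqrt N)\asymp1$. For $|y|\le\ell\sqrt N$, define $z>\mu_2$ and $m$ by
$$m=\frac{b_1+\delta y}{z-\mu_2},\qquad m^2+S(z)=qN .\tag{10}$$
The term $j=2$ of $S$ and the bound $S(\mu_2+D\gamma)\lesssim D^{-1/4}N$ show that $z-\mu_2\asymp\gamma$. Set
$$\Phi(y)=\frac{\delta y^2}2-\frac12\Big[qNz+\frac{(b_1+\delta y)^2}{z-\mu_2}+\sum_{j\ge2}\frac{b_j^2}{z-\mu_j}\Big].$$

**Lemma 7.** *For small $a$, the densities of $\nu$ and $\nu_A$ on $|y|\le\ell\sqrt N$ are within bounded factors of constant multiples of $e^{-\beta\Phi(y)}$.*

*Proof.* The density of $\nu$ is proportional to $e^{-\beta\delta y^2/2}$ times the partition function of $P_y$. Use the Gaussian representation of $P_y$ at the value $z$ in (10), together with $\beta=\beta q+1$. Up to a factor independent of $y$, the density is exactly
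$$e^{-\beta\Phi(y)}\cdot\Big[e^{Nz/2}\det(z-\tilde J)^{-1/2}\Big]\cdot p(N).$$
By (8), the bracket has logarithmic $z$-derivative $O(1/\gamma)$. Since $z$ varies by $O(\gamma)$, the bracket varies by a bounded factor.

Under the Gaussian, $|s|^2$ has mean $N+O(1/\gamma)$ and variance $v\asymp N/\gamma\gg\gamma^{-2}$. Lemma 6 gives $p(N)\asymp(N/\gamma)^{-1/2}$, uniformly in $y$.

For $\nu_A$ there is a further factor $P_y(A)$. Deleting mode 2 leaves $v\asymp N/\gamma$, because of $b_3$. So the density (6) for $I=\{2\}$ is bounded. The Gaussian $s_2$ has mean $\asymp\sqrt N$ and variance $o(N)$. Hence $P_y(A)\to1$ uniformly when $a$ is small. ∎

Put $x=y/\sqrt N$ and $n=N^{1/3}$, and define $W$ on $[-\ell,\ell]$ by $nW(x)=\beta\Phi(y)$. Each of the two densities has logarithmic $y$-derivative $\beta\delta(\bar s_1-y)$, where $\bar s_1$ is a conditional mean and so $|\bar s_1|\le\sqrt N$. For each measure we may therefore extend $W$ continuously to the whole line, so that the density is comparable to a multiple of $e^{-nW}$ and
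$$\mathrm{sgn}(x)\,W'(x)\gtrsim1\qquad(|x|>\ell).\tag{11}$$

### 3.2 The shape of the free energy

By (10), $z=\psi(m^2)$ with $\psi(t)=S^{-1}(qN-t)$. This function is increasing and convex, and $\psi'\asymp\gamma/N$ in our range. It follows that $dy/dm\asymp1$.

The bracket defining $\Phi$ is stationary in $z$, so
$$\Phi'(y)=\delta(y-m)=F(m):=m\big(\psi(m^2)-\mu_1\big)-b_1,\qquad W'=\frac{\beta F}{\gamma\sqrt N}.$$
The function $F$ is convex for $m\ge0$ and concave for $m\le0$. Also $|F'|\lesssim\gamma$, so $W'$ and its Lipschitz constant are $O(1)$ on $[-\ell,\ell]$.

*The region $m\ge0$.* Here $F(0)=-b_1$, while $F>0$ at $x=\ell$. So there is one zero $m_*\le\sqrt N$, at a point $x_*$. Convexity gives $F(m)/(m-m_*)\ge b_1/m_*\gtrsim\gamma$. Therefore
$$W'(x)\asymp x-x_* .\tag{12}$$

*The region $m<0$.* Here $y<-b_1/\delta$, so $x$ is negative and bounded away from zero. Let $\Lambda$ be the part of the region where $F\ge-b_1/2$. By concavity it is an interval, possibly empty. Off $\Lambda$ we have $W'\asymp-1$.

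On $\Lambda$ we have $|m|(\mu_1-z)\ge b_1/2$. This forces $|m|\asymp\sqrt N$ and $\mu_1-z\asymp\gamma$, and hence $dz/dx\asymp-\gamma$. Moreover (10) gives
$$F=\frac{(\mu_1-z)^2\,\big(qN-R(z)\big)}{|m|(\mu_1-z)+b_1},\qquad\text{so}\qquad W'\asymp\frac{qN-R(z)}N\quad\text{on }\Lambda .\tag{13}$$

The function $R$ is convex on $(\mu_2,\mu_1)$, and $R''\asymp N/\gamma^2$ at distances $\gtrsim\gamma$ from the two poles. Every point with $R\lesssim N$ lies at such a distance, including the minimiser $z_c$. There are two cases.

If $\varepsilon>0$, the equation $R=qN$ has two roots $z_-<z_+$. They satisfy $z_+-z_-\asymp\gamma\sqrt\varepsilon$, and away from the poles
$$qN-R(z)\asymp N\gamma^{-2}(z-z_-)(z_+-z).$$
Integrating gives $\Delta\asymp n\varepsilon^{3/2}$. The roots are attained in $\Lambda$, at $y=m=-b_1/(\mu_1-z_\pm)$. Call the corresponding points $x_1<x_2$. Then
$$W'(x)\asymp(x-x_1)(x_2-x),\qquad x_2-x_1\asymp\sqrt\varepsilon .\tag{14}$$
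On $\Lambda$ this follows from (13). On the rest of the region both sides are $\asymp-1$, because $W'$ is Lipschitz. At these two stationary points $\Phi=-\frac12\big[qNz+\sum_{j\ge1}b_j^2/(z-\mu_j)\big]$. Subtracting the two values gives
$$n\big(W(x_2)-W(x_1)\big)=\beta\Delta .\tag{15}$$

If $\varepsilon\le0$, then $\Delta=0$. Suppose first that $|\varepsilon|\le\varepsilon_0$, a small constant. Then
$$qN-S(z_c)=\frac{b_1^2}{(\mu_1-z_c)^2}+\varepsilon qN\ge\frac{b_1^2}{2(\mu_1-z_c)^2},$$
so $z_c$ is attained at some $x_c\in\Lambda$. The same argument now gives, throughout $m<0$,
$$-W'(x)\asymp|\varepsilon|+(x-x_c)^2 .\tag{16}$$
For $\varepsilon<-\varepsilon_0$, (13) shows that $W'\asymp-1$ throughout $m<0$.

### 3.3 Proof of Theorem 2

Define a length $d$ by
$$d^2=\frac1n+\frac1{(n\varepsilon)^2},\qquad d^2=n^{-2/3},\qquad d^2=\frac1{n\sqrt\varepsilon}$$
in the three respective cases of (2). Then $n^{-1/2}\le d\lesssim n^{-1/3}$, and (2) reads $t_{\rm rel}\asymp Nd^2e^{\beta\Delta}$.

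*Upper bound.* Across any interval of length $d$ on which it is monotone, $nW$ changes by $\gtrsim1$. Indeed (11), (12), (14) and (16) give changes at least of order
$$nd,\qquad nd^2,\qquad n(\sqrt\varepsilon\,d^2+d^3),\qquad n(|\varepsilon|d+d^3),$$
and each is $\gtrsim1$ where it applies. There are at most four intervals of monotonicity. Summing geometric series, for $x<x_*$ we get
$$\int_{-\infty}^xe^{-nW}\lesssim d\,\exp\Big(-n\min_{(-\infty,x]}W\Big),\qquad\int_x^{x_*}e^{nW}\lesssim d\,\exp\Big(n\max_{[x,x_*]}W\Big).$$
By (15), the product of these integrals is $\lesssim d^2e^{\beta\Delta}$. The mirror-image product for $x>x_*$ is $\lesssim d^2$.

Muckenhoupt's inequality [17] bounds the Poincaré constant of $e^{-nW}dx$ by four times the supremum of these products. Bounded factors in a density change that constant only by bounded factors. Returning to the variable $y$, we get $\mathcal C(\nu_A)\lesssim Nd^2e^{\beta\Delta}$, and (9) gives the upper bound.

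*Lower bound.* Since $b_1>0$, reflection gives $P(s_1\ge0)\ge1/2$, and so $\nu([0,\infty))\ge1/4$.

Suppose $\varepsilon>0$. By (14), $nW$ varies by $O(1)$ within distance $d$ of $x_1$, and likewise of $x_2$. Let $f(x)$ fall linearly from 1 to 0 on $[x_2,x_2+d]$. It vanishes on $[0,\infty)$. Up to a common normalisation,
$$\mathrm{Var}_\nu f\gtrsim d\,e^{-nW(x_1)},\qquad\int f'(x)^2\,d\nu\lesssim d^{-1}e^{-nW(x_2)} .$$
Thus $\mathcal C(\nu)\gtrsim Nd^2e^{\beta\Delta}$.

For $-\varepsilon_0\le\varepsilon\le0$, use the same test function with $x_1=x_2=x_c$ and width $d'=\min\big(n^{-1/3},(n|\varepsilon|)^{-1}\big)$. By (16) it gives $\mathcal C(\nu)\gtrsim Nd'^2$. This suffices in (9), because $Nd^2\asymp Nd'^2+1/\gamma$. For $\varepsilon<-\varepsilon_0$ we have $Nd^2\asymp1/\gamma$, and (9) alone suffices. This proves (2).

*Arbitrarily weak fields.* Let $0\le h\le h_c$, and add $\alpha\gamma\sqrt N$ to each of $b_1,b_2,b_3$, where $\alpha>0$ is fixed. On the event used above, the new pair satisfies (7), uniformly in $h$. For this pair (2) gives $T\log t_{\rm rel}=\Delta+O(\log N)$.

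The modification changes $H$ by at most $3\alpha n$, and hence $T\log t_{\rm rel}$ by at most $6\alpha n$. It also changes $\Delta$ by at most $6\alpha n$, because wherever $\Delta>0$,
$$\Big|\frac{\partial\Delta}{\partial b_j}\Big|=\Big|\frac{b_j}{z_+-\mu_j}-\frac{b_j}{z_--\mu_j}\Big|\le2\sqrt N .$$
Letting $N\to\infty$, and then $\alpha,\eta\to0$, proves the last assertion. ∎

### 3.4 The minima of the energy

The stationary points of $H$ are $s=(z-J)^{-1}b$ with $R(z)=N$. The Hessian is $z-J$ restricted to $s^\perp$. The unique root above $\mu_1$ is a minimum, and no root below $\mu_2$ is one. For $\mu_2<z<\mu_1$, the matrix $z-J$ has one negative eigenvalue. Its restriction is then positive definite exactly when $s\cdot(z-J)^{-1}s=-R'(z)/2<0$.

Almost surely, therefore, there are two minima if $\min_{(\mu_2,\mu_1)}R<N$, and one otherwise [13]. Thus $h<h_c$ precisely when the energy *in the larger field $h/\sqrt q$* has two minima.

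By Eq. (20) of [4], the mean number of minima in a field $\sigma$ with $N^{1/3}\sigma^2\to\kappa$ tends to $2e^{-\kappa^3/24}\,\mathbb Ee^{\kappa\zeta/2}$. Subtracting one gives the limit of $\mathbb P(h<h_c)$. This limit is continuous in $\kappa$, so $\varepsilon$ stays away from zero in probability. Theorem 2 then shows that the events $\{h<h_c\}$ and $\{t_{\rm rel}>N^p\}$ differ with vanishing probability. This proves Corollary 3. ∎

## 4 Conclusions

At every temperature $0<T<1$, the characteristic time of CD is the asymptotic relaxation time for bounded fields much larger than $N^{-1/6}$. The receding AT crossover ends on the line $h_c\propto\sqrt{1-T}$. The position of this line fluctuates between samples by as much as its own size. Within one sample, however, the critical window has relative width only $N^{-2/9}$.

The link between relaxation and the landscape also needs a thermal correction. For fixed $1<h/h_c<1/\sqrt{1-T}$ the energy has two local minima, yet the relaxation time is only of order $N^{2/3}$. A landscape with two stationary points is therefore not necessary for relaxation in polynomial time. What matters is whether a second minimum exists on the smaller sphere $|s|^2=(1-T)N$, which is what remains once the thermal modes have taken their share of the constraint.

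These results concern the slowest mode of the dynamics. They do not describe the two-time functions after a quench, and they do not fix the bounded prefactors in (2).

## References

1. J. M. Kosterlitz, D. J. Thouless and R. C. Jones, *Phys. Rev. Lett.* 36:1217, 1976.
2. L. F. Cugliandolo and D. S. Dean, *J. Phys. A* 28:4213, 1995. G. Ben Arous, A. Dembo and A. Guionnet, *Probab. Theory Relat. Fields* 120:1, 2001.
3. L. F. Cugliandolo and D. S. Dean, *On the dynamics of a spherical spin-glass in a magnetic field*, cond-mat/9505149.
4. Y. V. Fyodorov and P. Le Doussal, *J. Stat. Phys.* 154:466, 2014. Equation numbers refer to arXiv:1304.0024.
5. P. Kivimae, arXiv:1908.07512. J. Baik, E. Collins-Woodfin, P. Le Doussal and H. Wu, arXiv:2010.06123. B. Landon and P. Sosoe, *Fluctuations of the 2-spin SSK model with magnetic field*, 2020.
6. P. M. Zamfir, arXiv:0806.3519.
7. R. Gheissari and A. Jagannath, arXiv:1608.06609.
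8. Y. V. Fyodorov, A. Perret and G. Schehr, arXiv:1507.08520.
9. B. Huang and M. Sellke, arXiv:2308.09677.
10. R. Gheissari, C. Grant and T. Yu, arXiv:2604.20008.
11. D. Bakry, F. Barthe, P. Cattiaux and A. Guillin, *Electron. Commun. Probab.* 13:60, 2008.
12. R. Bauerschmidt and T. Bodineau, *J. Funct. Anal.* 276:2582, 2019.
13. J. M. Martínez, *SIAM J. Optim.* 4:159, 1994.
14. H. J. Brascamp and E. H. Lieb, *J. Funct. Anal.* 22:366, 1976. D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.
15. J. A. Ramírez, B. Rider and B. Virág, *J. Amer. Math. Soc.* 24:919, 2011.
16. P. Bourgade, K. Mody and M. Pain, *Optimal local law and central limit theorem for β-ensembles*, arXiv:2103.06841.
17. B. Muckenhoupt, *Studia Math.* 44:31, 1972.
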